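# TD(λ) in the Generalized Reinforcement-Learning Model: Sharp Limits on Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Littman and Szepesvári showed that Q-learning still converges when maximization is replaced by another non-expansion, and they asked for a TD(λ) algorithm in the same generality. We determine how far their result extends to one natural such algorithm. It works in a finite model with discount factor γ, plays myopically, and moves the value of the first state-action pair of each trajectory toward its λ-return.

Under arbitrary asynchronous updates, the critical value of λ is (1−γ)/γ for MDPs and alternating games, and half as large for simultaneous-action zero-sum games. The algorithm always converges below the critical value and can oscillate forever above it. Under synchronous updates, it converges in every zero-sum Markov game if γλ ≤ 1/2. This constant is also sharp: for every rational γλ > 1/2, there is a deterministic game in which, with suitable initial values and standard decaying learning rates, it converges to the wrong Q function.

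## 1 INTRODUCTION

A reinforcement-learning agent improves its value estimates by comparing them with what happens next. Q-learning looks one step ahead. The TD(λ) method (Sutton, 1988) averages over all lookahead depths, with weights that decay at rate λ, and is the method behind Tesauro's (1995) self-taught backgammon player.

For one-step learning, it matters little how the agent summarizes the values of its actions. Littman and Szepesvári (1996) considered the equations

$$Q^*(x,a)=R(x,a)+\gamma\sum_y P(x,a,y)\,{\bigotimes}^{y} Q^*(y,\cdot),$$

where $\bigotimes^y$ might be a maximum, a minimum, a median, or the value of a matrix game. They proved that Q-learning converges to $Q^*$ whenever these operators are non-expansions, under the usual conditions on learning rates and in any order of updates. They left TD(λ) for this model as future work.

In this paper, we show that the choice of operator and the order of updates both matter once λ is positive. We study the off-line algorithm that plays myopically and updates the first pair of each trajectory, in finite models with bounded rewards.

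For asynchronous updates, we find the critical λ for MDPs, alternating games, Markov games, ε-greedy exploration, the midpoint, and the median. We do not decide what happens at the critical value itself. When γ = 0.99, that value is about 0.01 for MDPs and about 0.005 for Markov games.

Synchronous greedy TD(λ) is known to converge in MDPs for every λ (Tsitsiklis, 2002). For zero-sum Markov games, we prove convergence when γλ ≤ 1/2 and give a counterexample for every rational γλ > 1/2. We also give an 18-state alternating game in which the synchronous algorithm fails, with γλ ≈ 0.891 and λ close to 1. All our counterexamples use chosen initial values and sufficiently small learning rates.

Section 2 defines the algorithm. Section 3 proves general conditions for convergence and for failure, and Section 4 applies them to particular models.

## 2 THE GENERALIZED ALGORITHM

This section describes how actions are selected and how the resulting experience is used.

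### 2.1 GENERALIZED MDPS AND MYOPIC RULES

A *model* has finitely many states, finitely many actions in each state, a transition function $P$, and a discount factor $0<\gamma<1$. Rewards have means $R(x,a)$ and are bounded in absolute value by $r_{\max}$. A *table* is a real function on state-action pairs. All norms are maximum norms.

Each state has a summary operator $\otimes$ on vectors of action values, satisfying $|{\otimes q}-{\otimes q'}|\le\|q-q'\|$. It also has a *rule* $\Pi$, which assigns to each $q$ a nonempty set of probability vectors such that

$$p\cdot q={\otimes q}\qquad\text{for all }p\in\Pi(q).$$

This is Littman and Szepesvári's requirement for a myopic policy. We consider the following rules, with ties resolved arbitrarily.

- The *max*, *min* and *median* rules select an action with the corresponding value. For the median, the number of actions is odd.
- The *midpoint* rule gives probability 1/2 to a best action and 1/2 to a worst one.
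- A *fixed average* uses the same $p$ for every $q$.
- The *ε-greedy* rule selects a best action with probability $1-\varepsilon$ and a uniformly random action otherwise (John, 1995).
- The *minimax* rule treats an action as a row-column pair and $q$ as a matrix. The row player maximizes, the column player minimizes, and they independently use optimal mixed strategies for $q$ (Littman, 1994).

MDPs use max in every state, alternating games use max or min, and Markov games use minimax.

Write $(PV)(x,a)=\sum_yP(x,a,y)V(y)$ and $(\pi Q)(x)=\pi(x)\cdot Q(x,\cdot)$, and let ${\otimes Q}$ be the vector of state summaries. The optimal table $Q^*$ is the unique solution of $Q=R+\gamma P({\otimes Q})$.

### 2.2 LEARNING FROM λ-RETURNS

Fix $0\le\lambda\le1$ and put

$$\beta=\gamma\lambda.$$

At step $t$, the learner chooses a policy $\pi_t$ that the rules allow at its current table $Q_t$. To update $(x,a)$, it takes action $a$ in state $x$ and then follows $\pi_t$. From the rewards $r_0,r_1,\dots$ and states $x_1,x_2,\dots$, it forms the λ-return

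$$G_t(x,a)=\sum_{k\ge0}\beta^k\big(r_k+(\gamma-\beta)({\otimes Q_t})(x_{k+1})\big).$$

The update is

$$Q_{t+1}(x,a)=(1-\alpha_t(x,a))Q_t(x,a)+\alpha_t(x,a)G_t(x,a).\tag{1}$$

This is generalized Q-learning when $\lambda=0$ and a Monte Carlo method when $\lambda=1$.

The policy and the rates $\alpha_t(x,a)\in[0,1]$ may depend on the past. We require that, with probability 1, every pair satisfy

$$\sum_t\alpha_t(x,a)=\infty,\qquad\sum_t\alpha_t(x,a)^2<\infty.\tag{2}$$

The *asynchronous* algorithm allows any such rates. The *synchronous* algorithm uses one deterministic sequence $\alpha_t$ for all pairs.

If $B\ge r_{\max}/(1-\gamma)$ and $\|Q_0\|\le B$, induction shows that all returns and all tables are bounded by $B$.

Let $Z_t$ be the conditional mean of $G_t$ given the past and $\pi_t$. Conditioning on the first transition gives

$$Z_t=R+\gamma P\pi_t\big((1-\lambda)Q_t+\lambda Z_t\big).\tag{3}$$

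## 3 CONVERGENCE THEOREMS

Both of our convergence proofs bound how much the expected updates can vary. Only after showing that this variation vanishes do they identify the limit.

### 3.1 ASYNCHRONOUS UPDATES

For a given rule, put

$$h(p,q,z)=p\cdot\big((1-\lambda)q+\lambda z\big),\qquad p\in\Pi(q).$$

The *gain* of the rule is

$$\rho=\sup\frac{h(p,q,z)-h(p',q',z')}{w}.$$

The supremum is over all boxes $\prod_a[l_a,l_a+w]$ with $w>0$, all $q,z,q',z'$ in the box, and all $p\in\Pi(q)$ and $p'\in\Pi(q')$. Since $h(p,q,z)={\otimes q}+\lambda p\cdot(z-q)$, every rule satisfies

$$\rho\le1+2\lambda.\tag{4}$$

**Theorem 1.** *If the rule in every state satisfies $\gamma\rho<1$, then the asynchronous algorithm converges to $Q^*$ with probability 1.*

The vector $q$ holds the stored values, which select the action, and $z$ holds the returns that the actions would now yield. The gain measures how far these two vectors together can move the target of an earlier state. The proof uses a standard averaging fact.

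**Lemma 1.** *Fix a pair. With probability 1 on the event that its rates satisfy (2), every limit point of $Q_t(x,a)$ lies between $\liminf Z_t(x,a)$ and $\limsup Z_t(x,a)$.*

*Proof.* Omit the pair from the notation. The martingale $\sum_t\alpha_t(G_t-Z_t)$ converges on this event, so its tail $\xi_t=\sum_{u\ge t}\alpha_u(G_u-Z_u)$ tends to zero. The sequence $Y_t=Q_t+\xi_t$ satisfies

$$Y_{t+1}=(1-\alpha_t)Y_t+\alpha_t(Z_t+\xi_t).$$

Because $\sum_t\alpha_t=\infty$, the weight that this average gives to any finite initial segment tends to zero. ∎

*Proof of Theorem 1.* Fix a run on which Lemma 1 applies to every pair, and let

$$w=\max_{x,a}\big(\limsup_t Z_t(x,a)-\liminf_t Z_t(x,a)\big).$$

For any $w'>w$ and any state $y$, the vectors $Q_t(y,\cdot)$ and $Z_t(y,\cdot)$ eventually remain in one box of side $w'$. By (3), $\|Z_t-Z_u\|\le\gamma\rho w'$ for all large $t$ and $u$, where $\rho$ is the largest gain in the model. Thus $w\le\gamma\rho w$, and $w=0$.

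It follows that $Z_t$ and $Q_t$ converge to a common limit $Q_\infty$. Equation (3) can be written

$$Z_t=R+\gamma P({\otimes Q_t})+\beta P\pi_t(Z_t-Q_t).\tag{5}$$

The last term tends to zero, so $Q_\infty=Q^*$. ∎

The next theorem is a converse for rules whose gain is approached by ordered pairs of vectors. Say that a rule is *continuous at $q$* if $\Pi(q)=\{p\}$ and every choice from $\Pi(\tilde q)$ tends to $p$ as $\tilde q\to q$.

**Theorem 2.** *Let $q,q'\in\prod_a[l_a,l_a+w]$ satisfy $q_a>q'_a$ for every $a$. Suppose that a rule is continuous at $q$ and $q'$, with choices $p$ and $p'$, and that*

$$\gamma\big(h(p,q,l+w\mathbf 1)-h(p',q',l)\big)>w.\tag{6}$$

*Then there are a model with deterministic transitions and rewards that uses this rule in every state, a nonempty open set of initial tables, and a number $\bar\alpha>0$ with the following property.*

*Prescribe any rates in $(0,\bar\alpha]$ for the first, second, and later updates of each pair, with infinite sum and finite sum of squares. From every table in the open set, the order of updates can be chosen, using only the past, so that with probability 1 every pair is updated infinitely often and no entry of $Q_t$ converges.*

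The model is a ring. A block of states storing $q$ produces a return high enough to raise the preceding state to $q$, and a block storing $q'$ does the opposite. The two blocks can therefore travel around the ring forever.

*Proof.* Every action in state $i$ leads to state $i+1$ of a ring whose length is fixed below. Action $a$ has reward $l_a+c$.

For $\tilde p\in\Pi(\tilde q)$, put $g(\tilde p,\tilde q)=(\gamma-\beta)({\otimes\tilde q})+\beta\,\tilde p\cdot l$. Solving (3) gives

$$Z_t(i,a)=l_a+\sum_{k\ge1}\beta^{k-1}\Big(c+g\big(\pi_t(i+k),Q_t(i+k,\cdot)\big)\Big).\tag{7}$$

Condition (6) says that $g(p,q)-g(p',q')>(1-\beta)w$. We can therefore choose $c$ so that

$$\frac{c+g(p',q')}{1-\beta}<0,\qquad\frac{c+g(p,q)}{1-\beta}>w.$$

Fix $B\ge\max\{\|R\|/(1-\gamma),\ \|q\|+1,\ \|q'\|+1\}$. Call a state *high* if its stored vector is within $\eta$ of $q$, and *low* if it is within $\eta$ of $q'$. Here $0<\eta<1$ and $2\eta<\min_a(q_a-q'_a)$.

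By continuity and the geometric decay in (7), we can take $\eta$ small and $L$ large so that, for all tables bounded by $B$:

- if the $L$ states following $i$ are high, then $Z_t(i,a)\ge l_a+w\ge q_a$;
- if the $L$ states following $i$ are low, then $Z_t(i,a)\le l_a\le q'_a$.

These choices do not depend on the length of the ring. Let that length be $2L+2$, and set $\bar\alpha=\eta/B$. One update then moves an entry by at most $2\eta$.

Suppose that a low state $i$ is followed by $L$ high states. For each action $a$ in turn, update $(i,a)$ until its entry first reaches $q_a-\eta$. This takes finitely many updates with probability 1, since otherwise Lemma 1 would give $\liminf Q_t(i,a)\ge q_a$. The entry stops at or below $q_a+\eta$, so the state becomes high. In the same way, a high state followed by $L$ low states can be made low.

Start with $L+1$ consecutive high states and $L+1$ low states. These initial tables contain an open set. Raise the state just before the high block, and then lower the state just before the low block. This rotates the original pattern by one place. Repeating forever moves every entry infinitely often between two disjoint closed intervals. ∎

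### 3.2 SYNCHRONOUS UPDATES

Call a rule *finite* if there is a finite set $F$ of probability vectors such that, for all $q$,

$$\Pi(q)\subseteq\operatorname{conv}\{p\in F:p\cdot q={\otimes q}\}.\tag{8}$$

All the rules listed in Section 2.1 other than minimax are finite.

**Theorem 3.** *Suppose that every state uses a finite rule or the minimax rule. If $\gamma\lambda\le1/2$, then the synchronous algorithm converges to $Q^*$ with probability 1.*

With small learning rates, the algorithm follows an average of the update directions of several myopic policies. Those policies remain myopic together only if they agree on how fast each state's value is changing. When $\gamma\lambda\le1/2$, this agreement forces their update directions to coincide.

For the proof, enlarge each finite rule to the right side of (8). The enlarged rules have closed graphs, as does the minimax rule. We first verify that they are conservative fields in the sense of Bolte and Pauwels (2021).

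**Lemma 2.** *For any of these rules, let $q(\tau)$ be a Lipschitz path and let $V(\tau)={\otimes q(\tau)}$. For almost every $\tau$, we have $\dot V(\tau)=p\cdot\dot q(\tau)$ for all $p\in\Pi(q(\tau))$.*

*Proof.* For a finite rule and $p\in F$, the Lipschitz function $p\cdot q-V$ has derivative zero almost everywhere on its zero set. Taking mixtures proves the claim.

For minimax, let $E$ be the set of times at which $q$ and $V$ are differentiable but some optimal pair $(\mu_\tau,\chi_\tau)$ violates the identity. Choose one such pair for each $\tau\in E$. Optimality gives

$$\mu_\tau^{\top}\big(q(\tau')-q(\tau)\big)\chi_{\tau'}\ \le\ V(\tau')-V(\tau)\ \le\ \mu_{\tau'}^{\top}\big(q(\tau')-q(\tau)\big)\chi_\tau .$$

If $(\tau,\mu_\tau,\chi_\tau)$ were a limit of other chosen triples, division by $\tau'-\tau$ would yield $\dot V(\tau)=\mu_\tau^{\top}\dot q(\tau)\chi_\tau$, a contradiction. The chosen triples are thus isolated from one another in a Euclidean space, so $E$ is countable. ∎

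*Proof of Theorem 3.* Let $d(Q)=R+\gamma P({\otimes Q})-Q$. By (5), the expected update direction under $\pi$ is

$$v(Q,\pi)=(I-\beta P\pi)^{-1}d(Q).$$

Let $\Phi(Q)$ be the convex hull of these directions over the policies allowed at $Q$. The map $\Phi$ has a closed graph, nonempty compact convex values, and linear growth.

We use the following result for such maps (Benaïm, Hofbauer and Sorin, 2005, Proposition 1.3, Lemma 3.5 and Theorem 3.6). Suppose that a bounded sequence satisfies $Q_{t+1}-Q_t\in\alpha_t(\Phi(Q_t)+N_t)$, that $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$, and that $\sum_t\alpha_tN_t$ converges. Then each limit point of the sequence lies on a bounded, absolutely continuous path $y(\tau)$, defined for all real $\tau$, with $\dot y\in\Phi(y)$ almost everywhere.

These hypotheses hold with probability 1 for $N_t=G_t-Z_t$. It remains to show that every such path equals $Q^*$.

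The path is Lipschitz. Put $V={\otimes y}$ and $d=d(y)$, and fix a time at which both the inclusion and Lemma 2 apply. Write

$$\dot y=\sum_j\theta_jv_j,\qquad v_j=v(y,\pi_j),$$

as a finite convex combination with all $\theta_j>0$. Let $w=\max_{j,k}\|v_j-v_k\|$, and suppose that $w>0$. Lemma 2 gives $\pi_j\dot y=\dot V$, so

$$\|\pi_jv_j-\dot V\|\le\|v_j-\dot y\|\le(1-\theta_j)w<w.$$

But $v_j-v_k=\beta P(\pi_jv_j-\pi_kv_k)$ and $\beta\le1/2$. Hence $\|v_j-v_k\|<w$ for all $j$ and $k$, a contradiction.

Thus $w=0$, and almost everywhere

$$\dot y=d+\beta P\dot V,\qquad\|\dot V\|\le\|\dot y\|\le\frac{\|d\|}{1-\beta}.$$

It follows that $\dot d=\gamma P\dot V-\dot y=-d+(\gamma-\beta)P\dot V$. Since $d$ is bounded on the whole line,

$$d(\tau)=(\gamma-\beta)\int_{-\infty}^{\tau}e^{-(\tau-u)}P\dot V(u)\,du.$$

Therefore $\sup\|d\|\le\kappa\sup\|d\|$, where

$$\kappa=\frac{\gamma-\beta}{1-\beta}<1.$$

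So $d=0$ and $y=Q^*$. ∎

To make the synchronous algorithm fail, we will arrange a cycle of policies whose updates cancel, with each update bringing on the next policy. The following lemma shows that such a cycle persists as the learning rate decays. Call a sequence of rates *δ-slow* if, for all $t$,

$$0<\alpha_t\le\delta,\qquad|1/\alpha_{t+1}-1/\alpha_t|\le\delta.$$

For any $\delta>0$ and $1/2<\omega<1$, the rates $(t+t_0)^{-\omega}$ satisfy (2) and are δ-slow once $t_0$ is large. The same holds for $c/(t+t_0)$ with $c\ge1/\delta$.

**Lemma 3.** *Consider a model with deterministic transitions, deterministic rewards $R\ne0$, and rules that are unchanged when $q$ is multiplied by a positive number. Let deterministic policies $\pi_s$ and tables $z_s$, indexed by $s\in\mathbb Z_n$, satisfy the following for some $\eta>0$:*

1. *$\sum_sz_s=0$;*
2. *the increments $v_s=z_{s+1}-z_s$ satisfy $v_s=R+\beta P\pi_sv_s$;*
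3. *$\pi_s$ is the only policy allowed at tables within $\eta$ of $z_s$; and*
4. *$(\gamma-\beta)\nu<(1-\gamma)\eta/2$, where $\nu=\max_s\|\pi_sz_s\|$.*

*Then there is a $\delta>0$ such that, for all δ-slow rates satisfying (2) and all $Q_0$ with $\|Q_0/\alpha_0-z_0\|\le\eta/2$, the synchronous algorithm converges to the zero table. Moreover, $Q^*\ne0$.*

*Proof.* The zero table does not solve the Bellman equations, because $R\ne0$.

Read the indices of periodic quantities modulo $n$, and put

$$e_t=Q_t/\alpha_t-z_t,\qquad L_s=(\gamma-\beta)(I-\beta P\pi_s)^{-1}P\pi_s.$$

Note that $\|L_sz\|\le\kappa\|\pi_sz\|$ for every table $z$.

While $\|e_t\|\le\eta$, the learner must use the prescribed policy. The return is then deterministic, and (3) gives $G_t=v_t+L_tQ_t$. Hence

$$Q_{t+1}/\alpha_t=z_{t+1}+e_t-\alpha_t(I-L_t)(z_t+e_t).$$

Since $\alpha_t/\alpha_{t+1}=1+O(\delta\alpha_t)$,

$$e_{t+1}=e_t-\alpha_t(I-L_t)(z_t+e_t)+O(\delta\alpha_t).\tag{9}$$

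The implied constants depend only on the model and the cycle.

Suppose that $\|e_t\|\le\eta/2$. Each step of (9) changes $e$ by $O(\delta)$. For small $\delta$, the error therefore stays within $\eta$ for the next $n$ steps. During those steps, $e_{t+j}=e_t+O(\delta)$ and $\alpha_{t+j}=\alpha_t(1+O(\delta))$. Summing (9) and using Condition 1 gives

$$e_{t+n}=(1-n\alpha_t)e_t+\alpha_t\sum_sL_s(z_s+e_t)+O(\delta\alpha_t).$$

Each summand has norm at most $\kappa(\nu+\eta/2)$, which is strictly less than $\eta/2$ by Condition 4. For small $\delta$, we conclude that $\|e_{t+n}\|\le\eta/2$.

By induction, $\|e_t\|\le\eta$ for all $t$. Thus $Q_t=O(\alpha_t)\to0$. ∎

## 4 APPLICATIONS

We now compute the gains of the standard rules and construct the cycles required by Lemma 3.

### 4.1 ASYNCHRONOUS LEARNING IN MDPS AND GAMES

**Theorem 4.** *For each class below, the asynchronous algorithm converges to $Q^*$ with probability 1 in every model of the class if $\lambda<\lambda^*$. If $\lambda^*<\lambda\le1$, it fails in some model of the class, in the manner described in Theorem 2.*

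| Class | $\lambda^*$ | Actions in the counterexample |
|---|---|---|
| MDPs; alternating games | $\dfrac{1-\gamma}{\gamma}$ | 2 |
| Midpoint rule | $\dfrac{1-\gamma}{\gamma}$ | 4 |
| ε-greedy rule with $m\ge2$ actions | $\dfrac{(1-\gamma)/\gamma+\varepsilon/m}{1-\varepsilon+\varepsilon/m}$ | $m$ |
| Median rule | $\dfrac{1-\gamma}{2\gamma}$ | 3 |
| Markov games; all models of Section 2.1 | $\dfrac{1-\gamma}{2\gamma}$ | 2 per player |

Fixed averages have gain 1, so Theorem 1 covers them for every λ.

*Proof.* In each case, we bound the gain and then approach the bound with vectors admissible in Theorem 2. The entry $\lambda^*$ solves $\gamma\rho=1$. All the listed rules are invariant under positive scaling, so we take $w=1$. Below, $\zeta$ is a small positive number.

*Max, min and ε-greedy.* Let $M$ and $\bar l$ be the maximum and mean of the $l_a$. Throughout the box,

$$h(p,q,z)\le(1-\varepsilon)M+\varepsilon\bar l+1.$$

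Let $b$ be a best action for $q'$, and put $\Delta=M-l_b$. Since $M\le q'_b\le l_b+1$, we have $0\le\Delta\le1$ and $q'_b-l_b\ge\Delta$. If $p'$ favors $b$, then

$$h(p',q',z')\ge(1-\lambda)\big[(1-\varepsilon)M+\varepsilon(\bar l+\Delta/m)\big]+\lambda\big[(1-\varepsilon)(M-\Delta)+\varepsilon\bar l\,\big].$$

Subtracting, and averaging over $b$ if ties are randomized, gives

$$\rho\le1+\max\{0,\ \lambda(1-\varepsilon)-(1-\lambda)\varepsilon/m\}.\tag{10}$$

For the converse, take

$$l=(1-3\zeta,\,0,\,-10,\dots,-10),\qquad q=l+\mathbf1,\qquad q'=(1-2\zeta,\,1-\zeta,\,-10,\dots,-10).$$

The unique best action is the first at $q$ and the second at $q'$. As $\zeta\to0$, the difference of $h$-values in (6) tends to $1+\lambda(1-\varepsilon)-(1-\lambda)\varepsilon/m$. This matches (10) whenever that bound exceeds 1.

Setting $\varepsilon=0$ shows that max has gain $1+\lambda$. The reflection $(l,q,q')\mapsto(-l-\mathbf1,-q',-q)$ gives the same result for min.

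*Midpoint.* Here $h$ is the average of the corresponding functions for max and min, so $\rho\le1+\lambda$. For the converse, combine the two-action example for max with the two-action example for min, translating the latter down by 10.

*Median.* The upper bound is (4). Take

$$l=(1-3\zeta,\ 0,\ -1+3\zeta),\qquad q=(1-2\zeta,\ 1,\ 3\zeta),\qquad q'=(1-3\zeta,\ 0,\ 2\zeta).$$

The unique median action is the first at $q$ and the third at $q'$. The difference of $h$-values is

$$(1-\lambda)(1-4\zeta)+\lambda(3-6\zeta),$$

which tends to $1+2\lambda$.

*Markov games.* The upper bound is again (4), which holds for every rule. Take

$$l=\begin{pmatrix}0&1-3\zeta\\-1+3\zeta&0\end{pmatrix},\quad q=\begin{pmatrix}1&1-2\zeta\\3\zeta&\frac12+\zeta\end{pmatrix},\quad q'=\begin{pmatrix}0&1-3\zeta\\2\zeta&\frac12\end{pmatrix}.$$

Entry $(1,2)$ of $q$ is a *strict saddle point*: it is the unique minimum of its row and the unique maximum of its column. Such an entry is the only optimal strategy pair, and remains so under small perturbations. Entry $(2,1)$ of $q'$ is also a strict saddle point. The difference of $h$-values is the same as for the median. ∎

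The first row goes beyond what contraction at $Q^*$ in the maximum norm can prove. Consider one state with two actions of rewards $0$ and $-2$. The table $(-1,-1)$ is at distance 1 from $Q^*=(0,-2)$. If the second action is selected, the target of the first has error $\gamma(1+\lambda)/(1-\beta)$. This exceeds 1 as soon as $\lambda>(1-\gamma)/(2\gamma)$.

### 4.2 SYNCHRONOUS LEARNING IN MARKOV GAMES

**Theorem 5.** *Suppose that $\gamma\lambda$ is rational and greater than $1/2$. There are a zero-sum Markov game with deterministic transitions and rewards and a number $\delta>0$ such that, for every δ-slow sequence satisfying (2), the synchronous algorithm converges to $0\ne Q^*$ from a nonempty open set of initial tables.*

Each state of the game represents an interval of times in a cycle. The return from that state is high during its interval and low outside it. The resulting fluctuations in the table keep the players' choices in step with the cycle.

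*Proof.* Choose positive integers $k$ and $n$ with

$$\frac{2k}{n}=1-\frac1{2\beta}.\tag{11}$$

The states are the nonempty proper cyclic intervals $U\subset\mathbb Z_n$. Each player has action set $\mathbb Z_n$. Let $D_i=\{i-k,\dots,i+k-1\}$. From state $U$, the action pair $(i,j)$ leads to

$$W=\begin{cases}\{j,j+1,\dots,i-1\}&\text{if }i\ne j,\\ D_i&\text{if }i=j\in U,\\ \mathbb Z_n\setminus D_i&\text{if }i=j\notin U,\end{cases}$$

and its reward is $\beta(1/2-|W|/n)$. By (11), the rewards in the last two cases are $(1-\beta)/2$ and $-(1-\beta)/2$. In particular, $R\ne0$.

Let $\pi_s$ play $(s,s)$ in every state, and put $v_s=(I-\beta P\pi_s)^{-1}R$. Starting from a state that contains $s$, this policy stays in such states and always earns $(1-\beta)/2$. Starting from any other state, it always earns $-(1-\beta)/2$. Hence $(\pi_sv_s)(W)=\mathbf1_W(s)-1/2$, and for an action pair leading to $W$,

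$$v_s(U,i,j)=\beta\big(\mathbf1_W(s)-|W|/n\big).\tag{12}$$

These numbers sum to zero over $s$. There are therefore unique tables $z_s$ with $z_{s+1}-z_s=v_s$ and $\sum_sz_s=0$. Conditions 1 and 2 of Lemma 3 hold.

Suppose that $i\ne j$. By (12), the sequence $z_s(U,i,j)$ increases strictly from $s=j$ to $s=i$ and decreases strictly over the rest of the cycle. Its mean is zero, so

$$z_i(U,i,j)>0>z_j(U,i,j).$$

For a diagonal entry $(i,i)$, the increments at times $i+r$ and $i-1-r$ are equal. Thus $z_{i+r}(U,i,i)-z_i(U,i,i)$ is an odd function of $r$. Summing over $r\in\mathbb Z_n$ gives $z_i(U,i,i)=0$.

Consequently, the matrix $z_s(U,\cdot,\cdot)$ has a zero at $(s,s)$, positive entries in the rest of row $s$, and negative entries in the rest of column $s$. This is a strict saddle point, which gives Condition 3. Finally, $\nu=0$, which gives Condition 4. ∎

Theorems 3 and 5 together show that, for rational $\gamma\lambda$, synchronous convergence is guaranteed in all zero-sum Markov games exactly when $\gamma\lambda\le1/2$.

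The error also affects play. If every $\pi_s$ were myopic for $Q^*$, then $Q^*$ would be a fixed point of all the contractions $Q\mapsto v_s+L_sQ$, and the algorithm would converge to it. A non-optimal policy is therefore played in every cycle.

### 4.3 SYNCHRONOUS LEARNING IN ALTERNATING GAMES

Simultaneous moves are not needed for synchronous failure. Let $\beta_0\approx0.891$ be the positive root of $2\beta^2(1+\beta)=3$.

**Theorem 6.** *There is a deterministic alternating game with 18 states and at most two actions per state for which the conclusion of Theorem 5 holds whenever $\gamma\lambda=\beta_0$ and $\lambda$ is sufficiently close to 1, including $\lambda=1$.*

*Proof.* We apply Lemma 3 with $n=3$ and $\beta=\beta_0$. Write periodic sequences as triples, and let $\sigma(a,b,c)=(c,a,b)$. Put

$$A=(1,-1,0),\qquad B=\beta A,\qquad C=\tfrac{\beta}{3}(2-\beta,\ -2-2\beta,\ 3\beta).$$

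The states are labeled $\pm\sigma^jA$, $\pm\sigma^jB$ and $\pm\sigma^jC$, for $j=0,1,2$. Their moves are determined as follows.

- State $B$ has one action, leading to $A$.
- State $C$ belongs to the maximizer, with actions leading to $A$ and $-\sigma B$.
- State $A$ belongs to the minimizer, with actions leading to $C$ and $\sigma C$.

Shifting a state's label shifts the labels of its successors. Negating its label negates theirs and exchanges the players.

For an action leading to state $y$, let $(z_0,z_1,z_2)$ be the label of $y$. Let $\pi_s$ be myopic for $z_s$, and let

$$u_s(y)=\big(\pi_s(z_{s+1}-z_s)\big)(y)$$

be the increment of the action selected in $y$. Define $(Ju)_s=(u_{s-1}-u_s)/3$. This is the zero-mean sequence with increments $u_s-\bar u$, where $\bar u$ is the mean of $u$.

We claim that all selections are strict and that each state's label equals $\beta Ju$. By symmetry, three checks suffice.

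- At $B$, the sequence $u$ consists of the increments of $A$, so $\beta Ju=\beta A=B$.
- At $C$, the maximizer compares $(1,-1,0)$ with $(0,-\beta,\beta)$. It selects the first action at time 0 and the second at times 1 and 2. Hence $u=(-2,2\beta,-\beta)$ and $\beta Ju=C$.
- At $A$, write $C=(a,b,c)$, where $b<0<a<c$ and $a+b+c=0$. The minimizer compares $(a,b,c)$ with $(c,a,b)$. It selects the first action at times 0 and 1 and the second at time 2. Hence $u=(b-a,\ c-b,\ c-b)$, and $\beta Ju=-\beta bA=\tfrac23\beta^2(1+\beta)A=A$.

Give each action leading to $y$ the reward $-\beta\bar u(y)$. By the claim, its increment is $\beta(u_s(y)-\bar u(y))$, which is Condition 2. The increments are not all zero, so $R\ne0$. The labels have mean zero, giving Condition 1, and strict selection gives Condition 3.

Neither $\eta$ nor $\nu$ depends on λ. As $\lambda\to1$ with $\gamma=\beta_0/\lambda$, we have $\gamma-\beta\to0$ and $1-\gamma\to1-\beta_0>0$. Condition 4 therefore holds for λ close to 1. ∎

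## 5 CONCLUSIONS

We have located the values of λ at which a myopic TD(λ) algorithm loses its convergence guarantee in the main expected-value instances of the generalized MDP model.

**Related Work.** The model, the definition of a myopic policy, and the question studied here come from Littman and Szepesvári (1996). In MDPs, our return is the one used by Watkins (1989) and by Peng and Williams (1996) when play after the first action is greedy.

Harutyunyan et al. (2016) obtained a contraction bound for $\lambda<(1-\gamma)/(2\gamma)$ in MDPs, allowing arbitrary behavior policies. Their argument rests on non-expansion, so the sufficiency of this bound in Theorem 4 is essentially theirs. Theorem 4 shows that, for myopic play, the bound is exact in Markov games and can be doubled, but no more, in MDPs and alternating games. Delattre and Fournier (2025) proved convergence of a first-visit Monte Carlo algorithm in MDPs for $\gamma<1/2$, which is also our condition at $\lambda=1$. Munos et al. (2016) proved convergence of trace algorithms in MDPs for all λ under additional assumptions on initialization and on the policies.

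Bertsekas and Tsitsiklis (1996) showed that Monte Carlo control can cycle when states are updated at unequal rates. They also described *chattering*, in which the parameters of a function approximator converge while the policy keeps changing. Theorems 5 and 6 exhibit this behavior with a lookup table and equal rates. Ring-shaped counterexamples for asynchronous policy iteration go back to Williams and Baird (1993).

Tsitsiklis (2002) proved synchronous convergence in MDPs, with the TD(λ) result formulated for state values. Van der Wal (1978) and Condon (1993) showed that policy iteration can cycle in games when both players improve at once. Their examples replace the values completely at each iteration, whereas ours persist as the learning rate tends to zero.

**Future Work.** Theorem 4 leaves out the case $\lambda=\lambda^*$, and Theorem 5 leaves out irrational $\gamma\lambda$. For alternating games, we know only that the best constant in Theorem 3 lies between $1/2$ and $\beta_0$. The synchronous counterexamples use exactly balanced rewards and noiseless returns, and we make no claim that they survive perturbation. We have not treated on-line eligibility traces or worst-case summaries over next states.

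**Conclusion.** Non-expansion alone guarantees convergence of the asynchronous algorithm when $\lambda<(1-\gamma)/(2\gamma)$, and no larger bound is possible. The structure of max and min doubles this range. In Markov games, synchronous updating extends it to $\lambda\le1/(2\gamma)$, and this bound cannot be raised either.
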